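# The depth of belief needed to solve the single-question crowd wisdom problem

Claude

*Autonomous unpublished manuscript*

**Asking people what they expect others to say can reveal the answer to a question on which the majority is wrong¹. The guarantees for this approach largely assume that the correct answer fixes the distribution of opinion¹⁻⁵, which fails when respondents share a rumour or a misleading photograph. Here we drop that assumption and determine, within a factor of $e$, the best worst-case error obtainable from beliefs about beliefs. Consider a yes/no question with finitely many possible worlds and signals. Say that the crowd has competence $a>1/2$ if some way of voting, which respondents need not follow, would give the truth a share of at least $a$ in every world. Let honest respondents misjudge the odds between worlds by a factor of at most $\kappa$, and put $\lambda=\kappa(1-a)/a$. If $\lambda<1$, the best worst-case error from beliefs nested $k$ deep lies between $\lambda^k/2$ and $e\lambda^k/2$. The upper bound is achieved with $k$ sealed numbers from each member of the crowd, by an analyst who knows only $a$ and $\kappa$. If $\lambda\ge1$, no depth guarantees more than a coin toss. For Bayesian respondents, $k$ rounds of publicly exchanging probabilities obey the same two bounds.**

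Suppose that a large panel is asked whether a painting is authentic. There are three equally likely possibilities. It is a typical authentic work, and 90% of examiners form a favourable impression. It is an atypical authentic work, and 60% do. Or it is a forgery, and 40% do. Bayesian examiners vote with their impressions, so the majority is always right.

The 'surprisingly popular' (SP) algorithm of Prelec, Seung and McCoy¹ selects the answer whose vote exceeds its predicted vote. Here favourable examiners predict a yes vote of 70%, and the others predict about 52%. For the atypical work the average prediction is about 63%, the vote is 60%, and SP declares a forgery. Majority rule is no remedy: if forgeries have prior probability one in ten, everyone votes yes. SP fails because two worlds share one answer, a case that its theory excludes.

In both versions of the example, voting with one's impression would always give the truth at least 60%. We call this share the competence of the crowd. It is a property of the evidence and does not depend on the prior. An analyst cannot simply prescribe the right way of voting, because she does not know what evidence people have. She can only ask what they believe (first order), what they believe about the answer and the beliefs of others (second order), and so on. How far must she go?

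Theorem 1 shows that no fixed order is enough. Even complete knowledge of the crowd's beliefs up to order $k$ can leave an error arbitrarily close to $\lambda^k/2$.

Theorem 2 matches this rate with the *nested odds* algorithm. Its first question asks for the odds of yes. Each later question asks for the odds again, with every possible world weighted by a stake. The stake is high where the crowd's earlier replies would produce a confidently wrong verdict, and higher still where the respondent would have leaned further towards the truth than the crowd. Nobody sees anyone else's replies. With Bayesian respondents and competence 90%, two questions give an error below 0.7%, and no second-order method can guarantee 0.6%. With competence 55%, a guarantee of 5% needs order at least twelve.

Theorem 3 treats multiple-choice questions, and Theorem 4 treats sampled panels. Theorem 5 shows that open deliberation among Bayesians has the same worst-case rate as the sealed questionnaire. The bounds do not depend on the number of worlds, the number of signals or the prior.

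Earlier extensions of SP recover the state from second-order reports when respondents give beliefs over a known list of states that fix the distribution of opinion²⁻⁵. Shared information has been treated in particular parametric models⁶. The closest result on depth is that of Frongillo and colleagues⁷, who relate order of reasoning to the accuracy of linear rules when the target is a sum of independent components. They leave correlated structures open. Our problem allows arbitrary correlation, and our lower bound covers all rules.

The competence condition itself is known. It is the separation condition under which large elections can aggregate information⁸, and closely related conditions govern markets⁹˒¹⁰. Bayesians who exchange probabilities eventually agree¹¹, and there are polynomial bounds on the time to approximate agreement¹² and, under further conditions, to accuracy¹³˒¹⁴. What is new here is the exact exponential rate, its attainment without interaction, and the threshold on distortion.

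Weighting the worlds in which a verdict errs is the idea of boosting¹⁵˒¹⁶. The usual boosting analysis gains a factor $2\sqrt{a(1-a)}$ per step, so that for small $\gamma=2a-1$ the number of steps grows as $\gamma^{-2}$. The optimal factor $(1-a)/a$ gives $\gamma^{-1}$. A speed-up of this kind is known for certain matrix games¹⁷. We obtain the exact factor by a different argument.

These are worst-case results, and particular problems can be much easier. They assume honest reports, and that respondents can work out what others would say in each possible world. We have not tested whether people can answer such questions. The lower bound implies, however, that no method using substantially shallower beliefs can offer the same guarantee.

# Supplementary Information

## 1 Theory

We first define the model and prove the lower bound. A Lemma then yields the matching algorithm for two answers. The remaining sections treat more answers, finite samples and deliberation.

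### 1.1 Model

There is a finite set of worlds $\omega$ with prior $p(\omega)$. Each world has a correct answer $Y(\omega)$, and any number of worlds may share an answer. In world $\omega$, a fraction $p(s|\omega)$ of the crowd holds signal $s$, from a finite set. We discard worlds and signals of probability zero. Probabilities and expectations refer to $p(\omega,s)=p(\omega)p(s|\omega)$, and the crowd average in world $\omega$ is
$$\langle f\rangle=\sum_s p(s|\omega)f(\omega,s).$$

This describes an infinite crowd whose signals are independent given the world. It also describes exactly a crowd of $N$ people with any joint distribution of $(Y,S^1,\dots,S^N)$. Take that tuple as the world, and give each pair $(r,S^r)$ the share $1/N$.

A respondent with signal $s$ holds a belief $q(\cdot|s)$ over worlds. The *distortion is at most* $\kappa\ge1$ if for each $s$ there is $c_s>0$ with
$$c_s\,p(\omega|s)\le q(\omega|s)\le\kappa c_s\,p(\omega|s)\quad\text{for all }\omega. \tag{1}$$
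Respondents are *Bayesian* if $\kappa=1$. For $\kappa>1$ their beliefs need not come from any common prior.

A world specifies the distribution of signals, and hence of beliefs. Thus $q$ generates the usual hierarchy of beliefs¹⁸. Let $t_0(s)$ be constant, and define recursively
$$F_j(\omega)=\text{the distribution of }t_j(s)\text{ under }p(\cdot|\omega),$$
$$t_{j+1}(s)=\big(t_j(s),\ \text{the distribution of }(Y,F_j)\text{ under }q(\cdot|s)\big).$$
A *method of order $k$* is any rule, possibly random, that selects an answer from $F_k(\omega)$. Majority vote and confidence weighting have order one, and SP has order two. The number of questions asked at each order is unrestricted.

Until Section 1.3 the answers are $+$ and $-$. A *ballot* assigns to each signal voting probabilities $g_+(s)$ and $g_-(s)=1-g_+(s)$. The share it gives to the truth is $G(\omega)=\langle g_{Y(\omega)}\rangle$. A problem *has competence $a$* if some ballot has $G(\omega)\ge a$ in every world. Throughout, $1/2<a<1$, $k\ge1$, and
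$$\rho=\frac{1-a}{a},\qquad \lambda=\kappa\rho,\qquad \gamma=2a-1=a(1-\rho).$$

**Theorem 1.** *For every $a,\kappa,k$ and $\eta>0$, there is a yes/no problem with competence $a$ and distortion at most $\kappa$ on which every method of order $k$ errs with probability at least $\frac12\min(1,\lambda)^k-\eta$. This holds even if the method is designed with full knowledge of the problem.*

*Proof.* We use a chain of overlapping uncertainties, as in Rubinstein's electronic mail game¹⁹. By reducing $\kappa$ we may assume $\lambda\le1$.

Fix $n>2k$. The worlds are $(i,y)$ with $0\le i\le n-1$ and $y=\pm$. World $(i,y)$ has answer $y$ and prior proportional to $\lambda^i$. In it, a fraction $a$ holds signal $[i,y]$ and the rest hold signal $[i+1,-y]$. Voting for the sign of one's signal gives competence $a$.

Let respondents update as if the prior were proportional to $\rho^i$. The signals $[0,y]$ and $[n,y]$ each occur in one world. Every other signal $[i,y]$ occurs in just two, $(i,y)$ and $(i-1,-y)$. The true odds between them are $\lambda a/(1-a)=\kappa$, and the believed odds are $\rho a/(1-a)=1$. So (1) holds.

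We claim, for $0\le j\le k$, that $t_j$ is the same for all signals $[i,y]$ with $j\le i\le n-j$. This is trivial for $j=0$. If it holds for $j$, then $F_j$ is the same in all worlds with $j\le i\le n-1-j$. A signal with $j+1\le i\le n-j-1$ puts probability one half on each of two such worlds, which have opposite answers. All these signals therefore have the same $t_{j+1}$, proving the claim.

Hence $F_k$ is constant on the worlds with $k\le i\le n-1-k$, among which the two answers are equally likely. The error is at least
$$\frac12\sum_{i=k}^{n-1-k}\lambda^i\Big/\sum_{i=0}^{n-1}\lambda^i,$$
which tends to $\lambda^k/2$ as $n\to\infty$. ∎

### 1.2 The two answers, many worlds case

The nested odds algorithm has parameters $\theta_1,\dots,\theta_{k-1}\in(0,1]$. It assigns each respondent two *stakes* $d_+,d_-$ and two *reserves* $h_+,h_-$, which are functions of the world and her signal. Initially $d^0_\pm=1$ and $h^0_\pm=0$. Stage $j=1,\dots,k$ has four steps.

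1. **Question.** The respondent reports her stake-weighted odds,
$$o_j(s)=\frac{\sum_{\omega:Y(\omega)=+}q(\omega|s)\,d_+^{j-1}(\omega,s)}{\sum_{\omega:Y(\omega)=-}q(\omega|s)\,d_-^{j-1}(\omega,s)}.\tag{2}$$
If a signal present in the crowd reports $\infty$ or $0$, the algorithm stops and selects $+$ or $-$, respectively.

2. **Individual losses.** Put
$$x_+^j=h_+^{j-1}+d_+^{j-1}/o_j,\qquad x_-^j=h_-^{j-1}+d_-^{j-1}o_j.$$

3. **Crowd losses.** Choose $w^j_+,w^j_->0$ with $w^j_+w^j_-=1$ so that the shares
$$\sigma^j_y=\frac{x^j_y/w^j_y}{x^j_+/w^j_++x^j_-/w^j_-}$$
satisfy $\langle\sigma^j_+\rangle=\langle\sigma^j_-\rangle=\frac12$.

4. **New stakes and reserves** (if $j<k$). Put
$$d^j_y=w^j_y\,(1+\theta_j-2\theta_j\sigma^j_y),\qquad h^j_y=\theta_j\,(x^j_y-2\sigma^j_yw^j_y).$$

The number $w_y$ is the penalty that the provisional verdict incurs if the answer is $y$, so a small $w_y$ favours $y$. Step 3 has a unique solution, because $\sigma_+=x_+/(x_++w_+^2x_-)$ decreases strictly from 1 to 0 as $w_+$ increases.

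Let $A_j$ be the set of worlds in which step 3 of stage $j$ is carried out, and $C_j$ the set in which step 4 is. Let $C_0$ contain all worlds. Then $A_{j+1}\subseteq C_j$. For now $C_j=A_j$ when $1\le j<k$, but Section 1.4 adds a stopping rule between steps 3 and 4. Outside $C_j$ we set $d^j=h^j=0$.

The stakes in (2) depend on what the crowd *would* report in each world. A respondent can therefore submit all $k$ numbers at once. The analyst performs steps 2–4 on the submitted numbers and needs no model. By induction, $o_j$ is a fixed function of $t_j$. The stopping decision and $w^j$ are fixed functions of $F_j$, and $x^j,d^j,h^j$ are fixed functions of $(t_j,F_j)$. So the algorithm has order $k$.

The analysis follows the losses of those respondents who would vote correctly under a good ballot. The algorithm never learns this ballot.

**Lemma.** *Suppose the distortion is at most $\kappa$. The algorithm is well defined, and a stop in step 1 is always correct. For any ballot $g$, put $v_j=\langle x_Y^jg_Y\rangle$ on $A_j$, put $v_j=0$ elsewhere, and let $V_j=\mathbb E\,v_j$. Then*
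$$v_j\ge(2G-1)\,w_Y^j\quad\text{on }A_j,\tag{3}$$
$$V_1\le\kappa\,\mathbb E(1-G),\tag{4}$$
$$V_{j+1}\le\kappa\,\mathbb E\Big[\Big(\theta_jv_j+\big(1-(1+\theta_j)G\big)w_Y^j\Big)\mathbf 1_{C_j}\Big]\quad(1\le j<k).\tag{5}$$

*Proof.* We first show by induction that, on $C_j$,
$$d^j_\pm>0,\qquad h^j_\pm\ge0,\qquad \sqrt{h^j_+h^j_-}+\sqrt{d^j_+d^j_-}\ge1.\tag{6}$$
This holds for $j=0$. Assume it for $j-1$, and take $\omega\in C_{j-1}$ and a signal $s$ present in $\omega$. By (1), $q(\omega|s)>0$. The sum in (2) belonging to the true answer $Y(\omega)$ is therefore positive. So the report is not $0/0$, and a report of $\infty$ or $0$ identifies the answer. Reports of $0/0$ arise only after the algorithm has stopped, and are ignored.

If the algorithm continues, the Cauchy–Schwarz inequality and (6) give $x^j_+x^j_-\ge1$. Drop the stage index and put $u=x_+/w_++x_-/w_-$. Then $u\ge2\sqrt{x_+x_-}\ge2$, and
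$$x_y=u\sigma_yw_y,\qquad h_y=\theta(u-2)\sigma_yw_y\ge0,\qquad d_y=w_y(2\theta\sigma_{-y}+1-\theta)>0.$$
Using $w_+w_-=1$ and Cauchy–Schwarz again,
$$\sqrt{h_+h_-}+\sqrt{d_+d_-}\ \ge\ \theta(u-2)\sqrt{\sigma_+\sigma_-}+2\theta\sqrt{\sigma_+\sigma_-}+1-\theta\ =\ \theta\sqrt{x_+x_-}+1-\theta\ \ge\ 1.$$
This proves (6).

Next, $x_yg_y\ge2w_y\sigma_yg_y\ge2w_y(\sigma_y+g_y-1)$. Averaging over the crowd, with $\langle\sigma_y\rangle=\frac12$, gives (3).

For (4) and (5), fix $0\le j<k$ and put
$$D_y(s)=\sum_{\omega:Y(\omega)=y}p(\omega,s)\,d_y^j(\omega,s).$$
Every signal present in a world of $A_{j+1}$ has $0<o_{j+1}<\infty$. For such a signal, (1) and (2) give
$$D_+/o_{j+1}\le\kappa D_-,\qquad D_-\,o_{j+1}\le\kappa D_+.$$
In words, step 2 exchanges the two expected stakes, up to a factor $\kappa$. Since $A_{j+1}\subseteq C_j$ and all terms are nonnegative,
$$V_{j+1}\le\mathbb E[h^j_Yg_Y]+\kappa\sum_s\big(g_+D_-+g_-D_+\big)\le\kappa\,\mathbb E\big[h^j_Yg_Y+d^j_Y(1-g_Y)\big].$$
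For $j=0$ this is (4). For $j\ge1$, step 4 gives the following identity on $C_j$:
$$h_yg_y+d_y(1-g_y)=\theta x_yg_y+w_y\big[(1+\theta)(1-g_y)-2\theta\sigma_y\big].$$
For $y=Y$ its crowd average is $\theta v_j+w_Y[1-(1+\theta)G]$, which proves (5). ∎

We now set the parameters, assuming $\lambda<1$. Let $L=\lfloor\lambda/(1-\lambda)\rfloor$. If $k\le L$, toss a coin. Otherwise use
$$\theta_j=\rho\quad(j<k-L),\qquad\theta_j=1/\kappa\quad(k-L\le j<k).$$
If the algorithm has not stopped, let $W_y$ be the geometric mean of $w_y^{k-L},\dots,w_y^k$, and select $y$ with probability $W_{-y}/(W_++W_-)$.

**Theorem 2.** *Let $\lambda<1$. On every yes/no problem with competence $a$ and distortion at most $\kappa$, the nested odds algorithm errs with probability at most $\frac e2\lambda^k$. Hence the smallest worst-case error of a method of order $k$ on these problems lies between $\frac12\lambda^k$ and $\frac e2\lambda^k$. For $\lambda\ge1$ it equals $\frac12$.*

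*Proof.* By the choice of $L$,
$$\frac L{L+1}\le\lambda<\frac{L+1}{L+2}.$$
If $k\le L$, then $\lambda^k\ge(L/(L+1))^L>1/e$, and the coin meets the bound. So assume $k>L$.

Take a ballot with $G\ge a$ everywhere, and put $B_j=\mathbb E[w_Y^j\mathbf 1_{A_j}]$. By (4), $V_1\le\kappa(1-a)=a\lambda$. When $\theta_j=\rho$ we have $1+\theta_j=1/a$, so (5) gives $V_{j+1}\le\lambda V_j$. Thus
$$V_{k-L}\le a\lambda^{k-L}.$$
When $\theta_j=1/\kappa$, (5) gives
$$V_{j+1}\le V_j+\big(\kappa-(\kappa+1)a\big)B_j=V_j-a(1-\lambda)B_j.$$
By (3), $V_k\ge\gamma B_k\ge a(1-\lambda)B_k$. Adding these inequalities,
$$(1-\lambda)\sum_{j=k-L}^kB_j\le\lambda^{k-L}.$$

Errors occur only in $A_k$. There $W_+W_-=1$, so the chance of error is $W_Y/(W_++W_-)\le W_Y/2$. Bounding the geometric mean by the arithmetic mean,
$$\Pr(\text{error})\le\frac{\lambda^k}{2(L+1)(1-\lambda)\lambda^L}.\tag{7}$$
The function $(1-\lambda)\lambda^L$ decreases for $\lambda\ge L/(L+1)$. Therefore
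$$(L+1)(1-\lambda)\lambda^L\ge\Big(\frac{L+1}{L+2}\Big)^{L+1}>\frac1e.\tag{8}$$
This proves the upper bound. The remaining assertions follow from Theorem 1. ∎

When $\lambda<\frac12$ we have $L=0$, and (7) narrows the gap between the bounds to a factor $1/(1-\lambda)$. This gives the figures quoted in the main text for competence 90%.

### 1.3 The case of $m>2$ answers

A problem with $m$ answers has *pairwise competence $a$* if, for every two answers, its restriction to the worlds with those answers has competence $a$. Different pairs may use different ballots.

Run the algorithm once for each pair $\{y,z\}$, with $y$ and $z$ in place of $+$ and $-$. A contest that does not involve the true answer may be undefined, in which case it is settled by any fixed rule. Select the answer that wins all its contests, or any answer if there is none. This method still has order $k$.

**Theorem 3.** *If the pairwise competence is $a$, the distortion is at most $\kappa$ and $\lambda<1$, this method errs with probability at most $(m-1)\frac e2\lambda^k$.*

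*Proof.* Conditioning both $p$ and $q$ on $Y\in\{y,z\}$ preserves (1) and leaves the reports (2) for that pair unchanged. By Theorem 2, the probability that the true answer belongs to this pair and loses its contest is at most $\Pr(Y\in\{y,z\})\frac e2\lambda^k$. The probabilities $\Pr(Y\in\{y,z\})$ sum to $m-1$. ∎

For fixed $m$ the rate is optimal, since the problems of Theorem 1 are a special case.

Some competence assumption is also unavoidable, by a separation argument familiar from elections and markets⁸⁻¹⁰. Fix the worlds, their answers and their signal distributions. Let $K_y$ be the convex hull of the signal distributions of the worlds with answer $y$.

**Corollary.** *Let respondents be Bayesian. If the sets $K_y$ are pairwise disjoint, there is $a>1/2$ such that Theorem 3 applies under every prior. Otherwise there is a prior, possibly giving some worlds probability zero, under which every method of every order errs with probability at least $\frac12$.*

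*Proof.* Suppose $K_y$ and $K_z$ are disjoint. They are compact and convex, so there are $\delta>0$ and a function $f$ of the signal with $\langle f\rangle\ge\delta$ in all $y$-worlds and $\langle f\rangle\le-\delta$ in all $z$-worlds. After rescaling we may assume $|f|\le1$. The ballot $g_y=(1+f)/2$ then gives the truth at least $(1+\delta)/2$. Take $a>1/2$ below all these finitely many shares.

Suppose instead that $K_y$ and $K_z$ meet. Give prior weight one half to each of two mixtures representing a common point. Every signal that occurs then assigns probability one half to each of $y$ and $z$. By induction, every $t_j$ and $F_j$ is constant. ∎

In the model of ref. 1 each $K_y$ is a single point. The condition then asks only that different answers have different signal distributions.

### 1.4 Finite samples

In a sampled panel, even a good ballot sometimes falls short. We therefore allow $G<a$ with small probability, and cap the stakes so that these worlds cannot dominate the reports.

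The *capped* algorithm uses $\theta_j=\rho$ throughout and keeps the stopping rule in step 1. It also stops after step 3 if $j=k$ or $\max(w_+^j,w_-^j)\ge T$, where $T=\lambda^{-k}$. It then selects an answer with the smaller $w^j_y$.

**Theorem 4.** *Consider a yes/no problem with distortion at most $\kappa$, and let $\lambda<1$. If some ballot has $\Pr(G<a)\le\varepsilon$, the capped algorithm errs with probability at most*
$$\frac{\lambda^k+\kappa\varepsilon\,(k+\lambda^{-k})}{\gamma(1-\lambda)}.$$

*Proof.* On $C_j$ we have $w_Y^j<T$. Also $1-G/a\le\mathbf 1_{\{G<a\}}$. Hence (4) and (5) give $V_1\le a\lambda+\kappa T\varepsilon$ and $V_{j+1}\le\lambda V_j+\kappa T\varepsilon$. It follows that
$$V_j\le a\lambda^j+\frac{\kappa T\varepsilon}{1-\lambda}.$$
Consider a world with $G\ge a$. A wrong stop at stage $j<k$ requires $w_Y^j\ge T$, so $v_j\ge\gamma T$ by (3). A wrong stop at stage $k$ requires $w_Y^k\ge1$, so $v_k\ge\gamma$. By Markov's inequality, the error is at most
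$$\varepsilon+\frac1{\gamma T}\sum_{j<k}V_j+\frac{V_k}\gamma\ \le\ \varepsilon+\frac{a\lambda^k+\kappa\varepsilon(k-1+T)}{\gamma(1-\lambda)}.$$
This is no more than the stated bound. ∎

Suppose now that $N$ respondents are drawn independently from a crowd with competence $a+\delta$, and that the questions refer to this panel. Enlarge the world to include their signals. If respondents account correctly for the sampling, (1) still holds. Given the original world, $G$ is an average of $N$ independent variables in $[0,1]$ with mean at least $a+\delta$. Hoeffding's inequality²⁰ gives $\Pr(G<a)\le\exp(-2N\delta^2)$. The error is therefore at most $2\lambda^k/(\gamma(1-\lambda))$ once
$$N\ge\frac1{2\delta^2}\ln\!\big(\kappa\lambda^{-k}(k+\lambda^{-k})\big).$$
For fixed $a$, $\kappa$ and $\delta$, the panel need only grow linearly with $k$.

### 1.5 Open deliberation

Finally, let Bayesian respondents deliberate on a yes/no question¹¹. In round $j+1$, each announces her probability of $+$ given her signal and the public record $H_j$. Write $\beta_j$ for a respondent's first $j$ announcements. The record $H_j$ is the distribution of $\beta_j$ in the crowd, and $H_0$ is trivial. After $k$ rounds, an observer who knows the model selects the more probable answer given $H_k$.

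**Theorem 5.** *Over yes/no problems with competence $a$ and Bayesian respondents, the worst-case error after $k$ rounds lies between $\frac12\rho^k$ and $\frac e2\rho^k$.*

*Proof.* By induction, $\beta_j$ is a function of $(t_j,F_{j-1})$, and $H_j$ is a function of $F_j$. Deliberation is thus a method of order $k$, and Theorem 1 gives the lower bound.

For the upper bound, draw $(\omega,s)$, and then draw a vote $v$ from a ballot with $G\ge a$. For an event $E$, put $P_{yz}=\Pr(E,\ Y=y,\ v=z)$ and
$$R(E)=\sqrt{P_{++}P_{--}},\qquad Q(E)=\sqrt{P_{+-}P_{-+}},\qquad M(E)=\min\{R(E),Q(E)\}.$$
By Cauchy–Schwarz, refining a partition cannot increase the sum of $R$ or of $Q$ over its cells. Applying this within each cell gives the same property for $M$. Let $R_j$ and $M_j$ be the sums over the cells defined by $(H_j,\beta_j)$. Also put
$$Z(H)=\sqrt{\Pr(H_j=H,\,Y=+)\Pr(H_j=H,\,Y=-)},\qquad Z_j=\sum_HZ(H).$$
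Then $Z_0\le\frac12$, the sequence $Z_j$ is nonincreasing, and the observer's error is at most $Z_k$.

Consider first the partition by $(H_j,\beta_{j+1})$. Given $H_j$, the sequence $\beta_{j+1}$ is a function of the signal, and all signals in one cell give $+$ the same conditional probability. So $v$ and $Y$ are independent on the cell, and $R=Q=M$ there. This partition lies between those defined by $(H_j,\beta_j)$ and $(H_{j+1},\beta_{j+1})$. Hence
$$R_{j+1}\le M_j.\tag{9}$$

Next fix $H$ with $Z(H)>0$, since other records contribute zero to every sum. Given $H_j=H$, the distribution of $\beta_j$ is $H$ itself, whatever the answer. Put
$$f_y(\beta)=\Pr(v=y\mid H_j=H,\ \beta_j=\beta,\ Y=y).$$
Competence gives $\sum_\beta H(\beta)f_y(\beta)\ge a$ for both $y$. On the cell $(H,\beta)$ we have $R=Z(H)H(\beta)\alpha$ and $Q=Z(H)H(\beta)\alpha'$, where
$$\alpha=\sqrt{f_+f_-},\qquad\alpha'=\sqrt{(1-f_+)(1-f_-)}.$$
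Because $\alpha+\alpha'\le1$ and $\alpha^2-\alpha'^2=f_++f_--1$,
$$\alpha-\min(\alpha,\alpha')\ge f_++f_--1.$$
Also $\min(\alpha,\alpha')\le\alpha'\le1-(f_++f_-)/2$. Summing over cells,
$$R_j-M_j\ge\gamma Z_j,\qquad M_j\le(1-a)Z_j.\tag{10}$$

Together the inequalities (10) give $M_j\le\rho R_j$. By (9), $R_{j+1}\le\rho R_j$ and $R_1\le M_0\le a\rho/2$. Thus $R_j\le a\rho^j/2$ for $j\ge1$. Moreover, (9) and (10) give $\gamma Z_j\le R_j-R_{j+1}$.

Take $L$ as in Theorem 2, with $\lambda=\rho$. If $k\le L$, the claimed bound exceeds $\frac12$ and there is nothing to prove. Otherwise, summing over $j=k-L,\dots,k$,
$$a(1-\rho)(L+1)Z_k\le R_{k-L}\le\tfrac a2\rho^{k-L}.$$
By (8), $Z_k\le\frac e2\rho^k$. ∎
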